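# When Is the Baseline Variance-Stable? Kernel Zeros and Sharp Bounds for Contextual Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual Deconvolution splits a demand series into a smooth baseline and sparse shocks passed through a carryover kernel. The baseline is meant to be a calmer planning signal than demand. We ask how much *more* variable than demand it can be, over all series and all horizons, and show that the answer is set by the zeros of the kernel's generating function. Suppose shocks are allowed on every day and the kernel has nonzero net lift. Then the Variance Ratio is bounded **exactly when there is no zero in the closed unit disc**. A zero at $1$, of any order, is harmless if it is the only one. Consequently a surge-and-vacuum kernel is stable exactly when its vacuum does not outweigh its surge. If shocks are confined to promotions of bounded length, the criterion becomes arithmetic: a banded kernel is stable **exactly when no root of unity is a zero of higher order than $1$ is**. Both criteria hold for every order of difference penalty. For first differences and carryover $r^j$, the worst-case ratio is exactly $2(1+r^2)/(1-r)^2$ in the first setting and $(g+1)(1+r^2)/(1-r)^2$ for promotions of at most $g$ days away from the ends of the horizon. The bounds assume no noise model, sparsity, incoherence or tuning.

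## 1 Introduction

Variability in a planning signal is passed upstream as variability in orders. Forouhesh (2026) proposes to control it by a convex decomposition, Contextual Deconvolution (CD). Promotional effects go to a shock stream, and capacity is planned against the remaining baseline.

A quadratic smoother never increases variance, and neither does the total fit of CD (Lemma 1). The baseline alone has no such protection, because the two streams can be large and cancel. Corollary 1 of Forouhesh (2026) controls the baseline's variance under a Gaussian model with mutual incoherence and a large enough sparsity penalty, conditions which that paper calls idealized. We ask the unconditional question: **for which kernels and calendars is the variance of the baseline at most a constant times the variance of demand, and what is the constant?**

**Contributions.**

1. **A Zero Criterion for Open Calendars.** We characterize the stable kernels of nonzero net lift when every day may carry a shock (Theorem 1). Stability follows from a pointwise bound of the baseline by the Hardy–Littlewood maximal function of the total fit (Theorem 4). That bound also covers operators whose kernel changes from day to day.
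2. **An Arithmetic Criterion for Promotions of Bounded Length.** We characterize all stable banded kernels in this regime (Theorem 2). Only roots of unity matter.
3. **Exact Constants.** We compute the worst case in both regimes for exponential carryover and first differences (Theorem 3).

**Scope and positioning.** The results concern the fitted baseline on the training window, with the kernel held fixed. They are worst-case statements and say nothing about forecast accuracy.

## 2 Related Work

### 2.1 Variance Amplification

Variance ratios are the standard measure of the Bullwhip effect (Lee et al., 1997; Chen et al., 2000). Those analyses treat linear forecasting and ordering rules under a stochastic demand model. Here the rule is nonlinear and demand is arbitrary.

### 2.2 Sparse-plus-Smooth Decomposition

Yan et al. (2017) use this decomposition for anomaly detection. Mou and Shi (2022) prove uniqueness and recovery under incoherence and restricted isometry, and Debarre et al. (2021) prove a representer theorem. The closest result to ours is Corollary 1 of Forouhesh (2026). We know of no earlier unconditional bound on the variance of the smooth component, and of no necessary condition on the kernel.

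### 2.3 Robust Smoothing

With the impulse kernel and shocks allowed everywhere, CD is a Whittaker smoother with Huber loss. The theory of such smoothers is mainly asymptotic (Cox, 1983; Kalogridis, 2020) or algorithmic (Tepper and Sapiro, 2012). Chatterjee and Ghoshal (2026) give pointwise formulas for the first-order total variation penalty, including quantile and Huber losses. Kislyakov and Kruglyak (2013) construct stable *near*-minimizers of related interpolation functionals. Theorem 4 treats the exact minimizer for penalties of any order, where the maximum principle is unavailable. We have not found it in the literature even for the impulse kernel.

### 2.4 Classical Tools

The proofs borrow Caccioppoli estimates, Calderón–Zygmund stopping scales, Landau–Kolmogorov interpolation, the Eneström–Kakeya trick and oscillating test functions from homogenization. Restricting a recurrence to a progression of its zeros is familiar from the Skolem–Mahler–Lech theorem. The constant $2$ at $r=0$ mirrors the elementary fact that a squared median is at most twice the mean square.

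## 3 Method: The Worst-Case Variance Ratio

### 3.1 Inverse Problem Formulation

Fix $k\ge1$ and $\lambda,\mu>0$. For $T>k$ write $[T]=\{1,\dots,T\}$, $\nabla x_t=x_t-x_{t-1}$ and $Lx=(\nabla^kx_t)_{k<t\le T}$.

A *kernel* is a real, exponentially decaying sequence $(\phi_j)_{j\ge0}$ with $\phi_0\ne0$. It is *banded* if it has finite support. Put
$$\Phi(\zeta)=\sum_{j\ge0}\phi_j\zeta^j,\qquad A=(\phi_{t-u})_{t,u\in[T]},$$
with $\phi_j=0$ for $j<0$. The *net lift* is $\Phi(1)$, and $m\ge0$ denotes the order of the zero of $\Phi$ at $1$.

A *calendar* is a set $F\subseteq[T]$ of event days. Given demand $b\in\mathbb R^T$, CD minimizes
$$J(x,z)=\tfrac12\|b-x-Az\|^2+\tfrac\lambda2\|Lx\|^2+\mu\|z\|_1,\qquad \operatorname{supp}z\subseteq F. \tag{1}$$
This is Problem (2) of Forouhesh (2026) for one event type and a $k$-th difference penalty. The baseline is $x$, the total fit is $f=x+Az$, and the residual is $e=b-f$. Unmarked norms are Euclidean.

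### 3.2 Variance Stability

For nonconstant $b$, with bars denoting means, define
$$\mathrm{VR}=\frac{\|x-\bar x\mathbf 1\|^2}{\|b-\bar b\mathbf 1\|^2}.$$
Let $\Gamma_k(\phi)$ be its supremum over $T$, $b$ and all minimizers on the *open calendar* $F=[T]$. Let $\Gamma_k(\phi,g)$ be the supremum over calendars with at most $g\ge1$ consecutive event days.

Our upper bounds do not depend on $\lambda,\mu$. Our lower bounds hold for each fixed $\lambda,\mu$ and for every minimizer. Adding a constant to $b$ leaves VR unchanged, so all examples can be made positive.

## 4 Results

### 4.1 Open Calendars

**Theorem 1 (Zero criterion).** *Let $k\ge1$ and $F=[T]$.*

*(a) If $\Phi$ has no zero in $|\zeta|\le1$ other than possibly $\zeta=1$, then $\Gamma_k(\phi)<\infty$.*

*(b) If $\Phi$ has a zero in $|\zeta|<1$, then for all large $T$ some $b$ has $\mathrm{VR}\ge cT^{1/(m+1)}$, with $c>0$ independent of $T$.*

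*(c) If $\Phi(1)\ne0$ and $\Phi$ has a zero on $|\zeta|=1$, then $\Gamma_k(\phi)=\infty$.*

*In particular, when $\Phi(1)\neq0$, we have $\Gamma_k(\phi)<\infty$ if and only if $\Phi$ has no zero in the closed unit disc.*

Part (a) is not a condition-number bound. It includes kernels with $m\geq1$, for which $\|A^{-1}\|\to\infty$ as $T\to\infty$.

**Corollary 1 (Surge and vacuum).** *Let $\phi_j=\alpha e^{-j/\tau_1}-\beta e^{-j/\tau_2}$ for all $j\ge0$, with $\alpha>\beta>0$ and $0<\tau_1<\tau_2$. Then $\Gamma_k(\phi)<\infty$ if and only if*
$$\frac{\alpha}{1-e^{-1/\tau_1}}\ \ge\ \frac{\beta}{1-e^{-1/\tau_2}}.$$
*Otherwise the worst-case VR grows at least linearly in $T$.*

*Proof.* With $r_i=e^{-1/\tau_i}$,
$$\Phi(\zeta)=\frac{(\alpha-\beta)-(\alpha r_2-\beta r_1)\zeta}{(1-r_1\zeta)(1-r_2\zeta)}.$$
Its only zero is positive, and lies in $[1,\infty)$ exactly when $\Phi(1)\ge0$. Apply Theorem 1(a) and (b). ∎

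The constraints $\alpha>\beta$ and $\tau_1<\tau_2$ imposed by Forouhesh (2026) therefore do not ensure stability. One further inequality does. A truncated kernel with negative net lift is also unstable, since $\Phi(0)>0>\Phi(1)$ forces a zero in $(0,1)$.

### 4.2 Promotions of Bounded Length

**Theorem 2 (Arithmetic criterion).** *Let $\phi$ be banded and $k\ge1$. Then $\Gamma_k(\phi,g)<\infty$ for every $g$ if and only if no root of unity is a zero of $\Phi$ of order greater than $m$. If an $n$-th root of unity is such a zero, then for all large $T$ some $b$ has $\mathrm{VR}\ge cT^{1/(m+1)}$ on a calendar with $g=n-1$.*

Zeros inside the disc are now harmless, and so are zeros on the circle at irrational multiples of $\pi$.

**Table 1.** Variance stability of some kernels, for every $k$.

| Event dynamics | Kernel | Open calendar | Promotions of bounded length |
|---|---|---|---|
| Instantaneous shock | $(1)$ | stable | stable |
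| Pure pull-forward | $(1,-1)$ | stable | stable |
| Delayed peak | $(1,2)$ | unstable | stable |
| Two peaks | $(1,\tfrac12,1)$ | unstable | stable |
| Flat week | $(1,1,1,1,1,1,1)$ | unstable | unstable for $g\ge6$ |

The zeros of the two-peak kernel are not roots of unity, because $\zeta+\zeta^{-1}=-\frac12$ is not an algebraic integer.

### 4.3 Exact Constants

**Theorem 3 (Exponential carryover).** *Let $k=1$ and $\phi_j=r^j$ for all $j\ge0$, where $0\le r<1$.*

*(a) On the open calendar,*
$$\Gamma_1(\phi)=\frac{2(1+r^2)}{(1-r)^2}.$$

*(b) Over calendars with at most $g$ consecutive event days and no event on days $1$, $2$ and $T$,*
$$\sup\mathrm{VR}=\frac{(g+1)(1+r^2)}{(1-r)^2}.$$

*For $k\ge2$, both values remain lower bounds.*

Even the impulse kernel can thus double the variance. The Hobbies kernel reported by Forouhesh (2026) is close to $r^j$ with $r=0.49$, for which (a) gives about $9.5$. For $g\ge2$ the value in (b) exceeds that in (a). Forbidding shocks on some days makes the worst case worse, because a few event-free days can then dictate the baseline.

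## 5 Conclusion and Future Work

Whether CD has a variance-stable baseline can be read from the zeros of its kernel, before any data are seen. The criteria depend on neither the penalty weights nor the order of differencing.

**Limitations.** Theorem 1 leaves one case undecided: $\Phi(1)=0$, with further zeros on the unit circle and none inside. The constants in Theorems 1(a) and 2 are not explicit. The extremal series are constructed, and typical retail series may be far from them.

**Future Work.** The main remaining question is the exact constant for second differences, even with the impulse kernel.

## Appendix A: Notation and Preliminaries

Vectors in $\mathbb R^T$ are extended by zero when needed. The causal shift is $S$, so $\nabla=I-S$ as a matrix on $\mathbb R^T$. We use two published results.

- **Hardy–Littlewood (1930).** The function $\mathcal Mf(t)=\sup_{n\ge0}(2n+1)^{-1}\sum_{|u-t|\le n}|f_u|$ satisfies $\|\mathcal Mf\|\le C\|f\|$ on $\ell^2(\mathbb Z)$.
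- **Van der Waerden (1927).** For given numbers of colours and terms, every colouring of a sufficiently long integer interval contains a monochromatic arithmetic progression with that many terms.

**Lemma 1 (Optimality).** *For any matrix $A$ and any minimizer of (1), put $s=A^\top e/\mu$. Then*
$$e=\lambda L^\top Lx,\qquad |s_t|\le1\ \text{ and }\ s_tz_t=|z_t|\quad(t\in F). \tag{2}$$
*Moreover $\|f\|\le\|b\|$ and $\|Lx\|\le\|Lf\|$. If $\|x\|^2\le\Gamma\|f\|^2$ for all $b$ and all minimizers, then $\mathrm{VR}\le\Gamma$.*

*Proof.* The relations (2) are the first-order conditions. They give $\langle e,f\rangle=\lambda\|Lx\|^2+\mu\|z\|_1\ge0$, so $\|f\|\le\|b\|$. Comparison with the pair $(f,0)$ gives $\|Lx\|\le\|Lf\|$. Finally, $(x-\bar b\mathbf 1,z)$ is a minimizer for $b-\bar b\mathbf 1$, so $\|x-\bar x\mathbf 1\|^2\le\|x-\bar b\mathbf 1\|^2\le\Gamma\|b-\bar b\mathbf 1\|^2$. ∎

**Lemma 2 (Interpolation).** *Let $0\le j<\nu$. For $w$ on an interval of $n$ integers,*
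$$\|\nabla^jw\|_\infty\le C_\nu\big(n^{-j-1}\|w\|_1+n^{\nu-j-1}\|\nabla^\nu w\|_1\big),$$
*where only differences with stencil in the interval are counted.*

*Proof.* The case $n\le\nu$ is immediate. Otherwise let $\pi$ be the polynomial of degree below $\nu$ that matches $w$ at the first $\nu$ points. Repeated summation gives $\|\nabla^i(w-\pi)\|_\infty\le n^{\nu-i-1}\|\nabla^\nu w\|_1$ for $i<\nu$.

On polynomials $P$ of degree below $\nu$, the norms $n^{-1}\sum_{i=1}^n|P(i/n)|$, $n\geq\nu$, converge to $\int_0^1|P|$ and so are uniformly equivalent. Rescaling gives $\|\nabla^j\pi\|_\infty\le Cn^{-j-1}\|\pi\|_1$. Conclude using $\|\pi\|_1\le\|w\|_1+n^\nu\|\nabla^\nu w\|_1$. ∎

## Appendix B: The Maximal Inequality

For $\delta>0$ define the submultiplicative norm $\|B\|_\delta=\max_u\sum_te^{\delta|t-u|}|B_{tu}|$.

**Theorem 4 (Pointwise control).** *Let $F=[T]$ and $A=\nabla^mB$, where $B$ is any matrix with $\|B\|_\delta,\|B^{-1}\|_\delta\le K$. Every minimizer of (1) satisfies*
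$$|x_t|\le C\,\mathcal Mf(t)\qquad(t\in[T]),$$
*with $C$ depending only on $k,m,\delta,K$.*

This implies Theorem 1(a). There $\Phi=(1-\zeta)^m\Psi$, where $\Psi$ and $1/\Psi$ are analytic on a neighbourhood of the closed disc. Their lower-triangular Toeplitz matrices are mutually inverse and have $\|\cdot\|_\delta$ bounded in $T$ for some $\delta>0$. Apply the Hardy–Littlewood inequality and Lemma 1.

*Proof.* Multiply $x,z,f$ by $\lambda/\mu$, so that (2) gives $A^\top L^\top Lx=s$. Put
$$p=k+m,\qquad \Omega=\{1-m,\dots,T\},\qquad v=\nabla^{-m}x,\qquad d=\nabla^{-m}f.$$
Then $d-v=Bz$. For every $h$ on $\Omega$ that vanishes for $u\le0$,
$$\sum_{u=k+1}^T\nabla^pv_u\,\nabla^ph_u=\langle Lx,LAB^{-1}h\rangle=\langle s,B^{-1}h\rangle. \tag{3}$$
Taking $h$ to be a unit vector shows that $|\nabla^{2p}v|\le K$ wherever the stencil lies in $\Omega$.

Fix $t$ and put $\Lambda=\mathcal Mf(t)$. If $\Lambda=0$, then $f=0$, and the formula for $\langle e,f\rangle$ in Lemma 1 gives $z=x=0$. So assume $\Lambda>0$ and set $\ell_0=\max(1,\Lambda^{1/(2p-m)})$.

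*Step 1 (removing a polynomial).* We construct $q$ on $\Omega$, vanishing for $u\le0$, such that $|\nabla^{2p}q|\le C$, $|\nabla^mq_t|\le C\Lambda$, and
$$\sum_{|u-t|\le\rho}\big(|d_u-q_u|+|\nabla^pq_u|^2\big)\le C\Lambda\rho^{m+1}\qquad\text{for }\rho\ge\min(\ell_0,T). \tag{4}$$

If $m=0$, take $q=0$. If $m\ge1$ and $t\le\ell_0$, also take $q=0$. In this case $t\le\rho$, and $|d_u|\le C\Lambda\rho^m$ for $u\le2\rho$.

Now let $m\ge1$ and $t>\ell_0$, so that $\Lambda\le t^{2p-m}$. Let $\pi$ be the polynomial of degree below $m$ that matches $d$ at $t-m+1,\dots,t$. Summing $\nabla^m(d-\pi)=f$ outward from these points gives
$$|d_u-\pi(u)|\le C\Lambda(1+|u-t|)^m\qquad(u\le T).$$
Since $d$ vanishes at $0,-t,\dots,-(m-1)t$, Lagrange interpolation gives $|\pi^{(i)}|\le C\Lambda t^{m-i}$ on $[0,t]$.

Put $q_u=\chi(u/t)\pi(u)$, with $\chi$ a fixed smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac12,\infty)$. For $m\le j\le2p$, the difference $\nabla^jq$ is $O(\Lambda t^{m-j})$ and vanishes for $u\ge t/2+j$. This gives the first two requirements. Also, for $u\geq1$, the quantity $|q-\pi|+|\nabla^pq|^2$ is $O(\Lambda t^m)$ and is supported where $t\le C(1+|u-t|)$. This gives (4).

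Put $w=v-q$. Since $x_t=\nabla^mv_t$, it remains to prove
$$|\nabla^mw_t|\le C\Lambda. \tag{5}$$
By Lemma 2, on any interval $I\subseteq\Omega$ of $n$ points and for $j<2p$,
$$\|\nabla^jw\|_{\infty,I}\le C\big(n^{-j-1}\|w\|_{1,I}+n^{2p-j}\big). \tag{6}$$

*Step 2 (weighted energy estimate).* Let $\eta_u=\operatorname{sech}((u-t)/R)$, where $R_0:=\max(1,2K^2/\delta)\le R\le\infty$. Then
$$|\eta_{u'}/\eta_u-1|\le e^{|u-u'|/R}-1\le(\delta R)^{-1}e^{\delta|u-u'|}.$$
Write $B_u$ for the $u$-th column of $B$, and let $\eta$ act by multiplication. We get
$$\langle s,B^{-1}\eta Bz\rangle=\sum_uz_u\big(\eta_us_u+\langle s,B^{-1}(\eta-\eta_u)B_u\rangle\big)\ge\Big(1-\frac{K^2}{\delta R}\Big)\sum\eta|z|\ge\frac12\sum\eta|z|.$$
Also $\sum\eta|Bz|\le K\sum\eta|z|$.

Take $h=\eta w$ in (3). Since $w=(d-q)-Bz$, the right side is at most $K\sum\eta|d-q|-\frac12\sum\eta|z|$. With $Q=\nabla^p(\eta w)-\eta\nabla^pw$, the left side equals
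$$\sum\eta\big[(\nabla^pv)^2+\nabla^pv\,(Q/\eta-\nabla^pq)\big]\ \ge\ -\frac12\sum\big(Q^2/\eta+\eta|\nabla^pq|^2\big).$$
Combining these bounds,
$$\sum\eta|w|\le C\sum\eta\big(|d-q|+|\nabla^pq|^2\big)+C\sum Q^2/\eta. \tag{7}$$

For $R=\infty$ we have $Q=0$, so (4) gives $\|w\|_1\le C\Lambda T^{m+1}$. If $\ell_0>T$, then $T^{2p-m}<\Lambda$, and (6) with $I=\Omega$ proves (5). We may therefore assume $\ell_0\le T$. Then (6) gives $\|w\|_\infty\le CT^{2p}$. For finite $R\ge\max(R_0,\ell_0)$, (4) and (7) give
$$\sum\eta|w|\le C\Lambda R^{m+1}+C\sum Q^2/\eta. \tag{8}$$

*Step 3 (stopping scale).* Assume $w\ne0$. Let $M\ge\max(R_0,2p)$. Constants in this step do not depend on $M$. Define
$$\omega(\rho)=\max_{u\in\Omega,\,|u-t|\le\rho}|w_u|,\qquad \theta^*=\max_{\rho\ge M\ell_0}\frac{\omega(\rho)}{\rho^{2p}},\qquad\theta=\min(\theta^*,M^{-2p}).$$
Let $R$ be the largest real $\rho\ge M\ell_0$ with $\omega(\rho)\ge\theta\rho^{2p}$. These maxima exist because $\omega$ is a bounded, nondecreasing, right-continuous step function. Maximality gives
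$$H:=\omega(R)=\theta R^{2p},\qquad |w_u|\le H\langle u\rangle^{2p},\quad\text{where }\langle u\rangle=1+|u-t|/R.$$
Put $\ell=\max(1,H^{1/(2p)})$. Then $\ell\le R/M$ and $\ell\le CT$.

First, for $j<p$,
$$|\nabla^jw_u|\le CH\ell^{-j}\langle u\rangle^{2p}. \tag{9}$$
This is immediate if $\ell=1$. Otherwise $H=\ell^{2p}$, and we apply (6) on an interval of $\min(|\Omega|,\lceil\ell\rceil+p)$ points containing the stencil.

Second,
$$\sum\eta|w|\ge cH\ell. \tag{10}$$
To see this, choose $u_0$ with $|u_0-t|\le R$ and $|w_{u_0}|=H$, and let $\gamma>0$ be a small constant. If $\gamma\ell\le1$, the term $u_0$ suffices. Otherwise apply (6) with $j=0$ on an interval $I\subseteq\Omega$ of $\lfloor\gamma\ell\rfloor$ points containing $u_0$. The last term of (6) contributes at most $C\gamma^{2p}H\le H/2$. Hence $\|w\|_{1,I}\ge cH\ell$, and $\eta\ge c$ on $I$.

Third, the Leibniz rule gives
$$Q_u=\sum_{j<p}\binom pj\nabla^{p-j}\eta_u\,\nabla^jw_{u-p+j}.$$
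From $|\nabla^i\eta|\le CR^{-i}\eta$ and (9) we obtain $|Q_u|\le C\eta_u\langle u\rangle^{2p}HR^{-1}\ell^{1-p}$. Since $H\le\ell^{2p}$,
$$\sum Q^2/\eta\le CH^2R^{-1}\ell^{2-2p}\le CH\ell/M.$$
Fix $M$ so large that this term in (8) is absorbed by (10). Then
$$H\ell\le C\Lambda R^{m+1}. \tag{11}$$

*Step 4 (conclusion).* Constants may now depend on $M$. If $\theta=M^{-2p}$, then $\ell=R/M$, and (11) reads $H\le C\Lambda\ell^m$. So (9) with $j=m$ and $u=t$ proves (5).

Otherwise $\theta=\theta^*<1$, and $\omega(M\ell_0)\le C\theta\ell_0^{2p}$. There are two cases.

- If $\ell_0=1$, then (11) and $2p\ge m+1$ give $\theta\le C\Lambda$. Thus $|\nabla^mw_t|\le2^m\omega(M)\le C\Lambda$.
- If $\ell_0>1$, apply (6) on an interval of $\min(|\Omega|,\lceil\ell_0\rceil+m)$ points containing $t-m,\dots,t$. This gives $|\nabla^mw_t|\le C\ell_0^{2p-m}=C\Lambda$. ∎

**Remark 1 (Context-modulated operators).** Suppose each day has one event type, whose kernel is nonnegative, starts at $1$ and satisfies $\phi_{j+1}\le r\phi_j$ for a common $r\in(0,1)$. Truncated exponentials qualify. Let the type vary arbitrarily from day to day, and let $B$ have the corresponding shifted kernels as columns.

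Then $(I-rS)B=I-N$, where $N\ge0$ is strictly lower triangular. Telescoping gives $\sum_{j\ge1}r^{-j}N_{u+j,u}\le1$. For $e^\delta=r^{-1/2}$ it follows that $\|N\|_\delta\le\sqrt r$. Hence $B$ and $B^{-1}=(I-N)^{-1}(I-rS)$ are bounded in $\|\cdot\|_\delta$. By Theorem 4, $\mathrm{VR}\le C(k,r)$ for every such schedule.

## Appendix C: Sufficiency in Theorem 2

Let $\Phi$ have degree $n$, and suppose no root of unity is a zero of order greater than $m$. Fix $g$. We show that every minimizer satisfies
$$\|Az\|\le C\|LAz\|,\qquad C=C(\phi,k,g). \tag{12}$$
This suffices, because Lemma 1 then gives $\|x\|\le\|f\|+C\|L(f-x)\|\le(1+2^{k+1}C)\|f\|$.

*Step 1 (a progression of zeros).* Colour each integer by its distance to the next zero of $z$. There are at most $g+1$ colours. A monochromatic progression, shifted by its colour, is a progression of zeros. By van der Waerden's theorem, there is $N=N(g,n+k)>k$ such that any $N$ consecutive integers contain a progression of $n+k$ zeros of $z$.

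*Step 2 (shocks cannot imitate a polynomial).* Let $W\subseteq[T]$ be a window of $N$ days, and let $W'$ be $W$ extended $n$ days to the left. Let $z$ be any vector supported in $F$. We claim that if $L(Az)_W=0$, then $(Az)_W=0$.

On $W'$, the sequence $z$ satisfies the recurrence of order $n+k$ associated with $(1-\zeta)^k\Phi(\zeta)$. Hence
$$z_t=\sum_\zeta P_\zeta(t)\zeta^{-t}\qquad(t\in W'),$$
where $\zeta$ runs over the roots of that polynomial and $\deg P_\zeta$ is less than the multiplicity of $\zeta$.

Restrict this formula to the progression $t_0+qi$ from Step 1. The result is an exponential polynomial in $i$ that obeys a recurrence of order at most $n+k$ and has $n+k$ consecutive zeros. It therefore vanishes identically. Its component with base $1$ gives
$$\sum_{\zeta^q=1}\zeta^{-t_0}P_\zeta=0.$$
By hypothesis, every term with $\zeta\ne1$ has degree below $m$. So $\deg P_1<m$. Convolution with $\phi$ now annihilates every term of $z$, which proves the claim.

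*Step 3 (summation).* Up to translation, $F\cap W'$ has finitely many patterns. By Step 2 and finite dimensionality, $\|(Az)_W\|\le C\|L(Az)_W\|$ with a single constant. Summing the squares over all windows proves (12) for $T\ge N$.

For $T<N$ there are finitely many pairs $(T,F)$. If $z'$ is supported in $F$ and $LAz'=LAz$, then $(f-Az',z')$ has the same two quadratic terms in (1) as $(x,z)$. So a minimizer has the least $\ell_1$ norm among such $z'$. This gives $\|z\|_1\le C\|LAz\|$, and hence (12). ∎

## Appendix D: Upper Bounds in Theorem 3

Here $k=1$ and $D:=A^{-1}=I-rS$. Write $a^-=\max(-a,0)$.

*Step 1 (change of variables).* Direct multiplication gives $D^\top D=rL^\top L+W$, where $W=\operatorname{diag}(a_t)$ and
$$a_1=(1-r)^2+r,\qquad a_t=(1-r)^2\quad(1<t<T),\qquad a_T=1-r.$$
Put
$$y=Dx,\qquad u=A^\top Wx,\qquad \sigma=A^\top L^\top Lx=(\mu/\lambda)s.$$
Then $y=u+r\sigma$. Let $h=D\mathbf 1=(1,1-r,\dots,1-r)$. We claim that for every $u'$,
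$$\langle u',\sigma\rangle=\sum_{t<T}\frac{h_th_{t+1}}{a_t}\Big(\frac{u_{t+1}}{h_{t+1}}-\frac{u_t}{h_t}\Big)\Big(\frac{u'_{t+1}}{h_{t+1}}-\frac{u'_t}{h_t}\Big). \tag{13}$$
For $r=0$ this is $\sigma=L^\top Lu$. For $r>0$ we have $\sigma=r^{-1}(DW^{-1}D^\top-I)u$. This matrix is symmetric and tridiagonal, has off-diagonal entries $-1/a_t$, and annihilates $h$. These properties determine it, and the matrix of the form in (13) shares them.

Put $\mathcal E=\langle u,y-u\rangle=r\langle u,\sigma\rangle$. From (13) and $a_t\le1+r^2$,
$$\mathcal E\ge\frac{4r}{1+r^2}\sum_{t<T}(u_tu_{t+1})^-\ge0. \tag{14}$$
Also,
$$(1-r)^2\|x\|^2+rx_1^2\le\langle x,Wx\rangle=\langle y,u\rangle=\|u\|^2+\mathcal E. \tag{15}$$

*Step 2 (a lower bound for the fit).* Call day $t$ *bad* if $u_tz_t<0$. A bad day lies in $F$ and has $s_t=-\operatorname{sgn}u_t$. Hence
$$\mathcal D:=-\sum_{t\text{ bad}}u_t(y_t-u_t)\ge0.$$
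Let $\tilde u$ be $u$ with its bad entries set to zero. Since $Df=y+z$,
$$\langle D^\top\tilde u,f\rangle\ge\langle\tilde u,y\rangle=\|\tilde u\|^2+\mathcal E+\mathcal D.$$
By (14),
$$\|D^\top\tilde u\|^2\le(1+r^2)\|\tilde u\|^2+2r\sum_{t<T}(u_tu_{t+1})^-\le(1+r^2)\big(\|\tilde u\|^2+\tfrac12\mathcal E\big).$$
Therefore, for every calendar,
$$(1+r^2)\|f\|^2\ge2\langle D^\top\tilde u,f\rangle-\frac{\|D^\top\tilde u\|^2}{1+r^2}\ge\|\tilde u\|^2+\tfrac32\mathcal E+2\mathcal D. \tag{16}$$

*Step 3 (open calendar).* Take $u'_t=u_t|u_t|/h_t$ in (13). The map $a\mapsto a|a|$ is increasing, so $\langle u',s\rangle\ge0$. Since $|s_t|\le1$ on every day,
$$\sum_{t\text{ bad}}u_t^2/h_t\le\sum_{t\text{ not bad}}u_t^2/h_t.$$
Multiplying by $1-r$ gives $\|u\|^2\le2\|\tilde u\|^2+ru_1^2\,\mathbb 1[\text{day 1 is bad}]$.

If day $1$ is bad, then $x_1^2=y_1^2\ge u_1^2+2u_1(y_1-u_1)\ge u_1^2-2\mathcal D$. In either case, (15) and (16) give
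$$(1-r)^2\|x\|^2\le2\|\tilde u\|^2+\mathcal E+2r\mathcal D\le2(1+r^2)\|f\|^2.$$

*Step 4 (promotions of bounded length).* Now every bad day has $3\le t\le T-1$. On such a day (13) gives $\sigma_t=(1-r)^{-2}(2u_t-u_{t-1}-u_{t+1})$. This has the opposite sign to $u_t$, so $2|u_t|\le|u_{t-1}|+|u_{t+1}|$. Hence $2u_t^2\le u_{t-1}^2+u_{t+1}^2$.

On a maximal block of $j\le g$ bad days, convexity bounds the sum of $u_t^2$ by $j/2$ times the sum of its values on the two neighbouring days. Each day neighbours at most two blocks, so $\|u\|^2\le(g+1)\|\tilde u\|^2$. By (15) and (16),
$$(1-r)^2\|x\|^2\le(g+1)(1+r^2)\|f\|^2.$$
Lemma 1 turns the bounds of Steps 3 and 4 into bounds on VR. ∎

## Appendix E: Lower Bounds

Constants here may depend on everything that is fixed before $T\to\infty$.

### E.1 Periodic Cancellation

**Lemma 3 (Periodic patterns).** *Suppose $\Phi$ is nonzero at all $n$-th roots of unity. Let $\xi$ be a real $n$-periodic sequence, and let $V$ be the mean of $(1-\phi*\xi)^2$. Assume one of the following.*

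*(i) Over one period, $|\sum\operatorname{sgn}\xi_t|<\#\{t:\xi_t=0\}$. In this case take $F=[T]$.*

*(ii) $\xi$ vanishes on $n\mathbb Z$. In this case take $F=\{3,\dots,T-1\}\setminus n\mathbb Z$.*

*Then there are demand series with $\liminf_{T\to\infty}\mathrm{VR}\ge1/V$.*

*Proof. Step 1 (periodic multipliers).* Choose $n$-periodic $s^0,s^1$ with means $0$ and $\Phi(1)$ such that, for some $\tau_0>0$,
$$|s^0_t+\tau s^1_t|\le1,\qquad(s^0_t+\tau s^1_t)\xi_t=|\xi_t|\qquad(t\in F,\ |\tau|\le\tau_0). \tag{17}$$
In case (i), let $s^0=\operatorname{sgn}\xi$ where $\xi\neq0$. On the zeros of $\xi$, give $s^0$ the constant value in $(-1,1)$ that makes its mean zero, and let $s^1$ be supported on those zeros. In case (ii), let $s^0=\operatorname{sgn}\xi$ off $n\mathbb Z$, adjust its mean on $n\mathbb Z$, and let $s^1$ be supported on $n\mathbb Z$.

By the assumption on $\Phi$, there are $n$-periodic $\varepsilon^i$ with $s^i_t=\sum_j\phi_j\varepsilon^i_{t+j}$. Their means are $0$ and $1$. Writing $\nabla^*a_t=a_t-a_{t+1}$, we can solve $(\nabla^*)^k\Theta^0=\varepsilon^0$ and $(\nabla^*)^k\Theta^1=\varepsilon^1-1$ with periodic $\Theta^i$.

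*Step 2 (the demand series).* Let
$$X=\sum_{i=0}^k(-1)^i\binom kiX_0(\cdot-i\Delta),$$
where $X_0\ge0$ is a nonzero smooth bump whose translates have disjoint compact supports in $(0,1)$. Then $X$ is orthogonal to polynomials of degree below $k$. So $X=(-1)^kY^{(k)}$ for some $Y\in C_c^\infty(0,1)$.

Choose $\chi\in C_c^\infty(0,1)$ with $|\chi|\le1$ and $\chi=(-1)^i$ on the support of the $i$-th translate. Put $G=(-1)^k(\lambda/\mu)X^{(2k)}$, and scale $X_0$ so that $|G|\le\tau_0$.

Sample all these functions at $t/T$. For large $T$ the samples vanish near both ends of $[T]$. Define
$$x^0=T^{2k}X,\qquad z^0=-x^0\xi,\qquad b=x^0+Az^0.$$
Then $b=T^{2k}[X(1-\phi*\xi)+O(1/T)]$, so
$$\|b\|^2=T^{4k+1}\Big(V\int X^2+o(1)\Big). \tag{18}$$

*Step 3 (a dual certificate).* Put $w=\lambda Lx^0+\mu(G\Theta^1-\chi\Theta^0)$ and $e'=L^\top w$. Uniformly in $t$,
$$e'=\mu(G\varepsilon^1-\chi\varepsilon^0)+O(1/T),\qquad A^\top e'=\mu(Gs^1-\chi s^0)+O(1/T).$$
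By (17), the sequence $Gs^1-\chi s^0$ is bounded by $1$ on $F$, and its product with $z^0$ is $|z^0|$. Multiply $w$ by a factor $1-O(1/T)$ so that $|A^\top e'|\le\mu$ on $F$.

Completing squares shows that, for every feasible pair,
$$J(x,z)=\text{const}+\tfrac12\|b-x-Az-e'\|^2+\tfrac1{2\lambda}\|\lambda Lx-w\|^2+\big(\mu\|z\|_1-\langle A^\top e',z\rangle\big).$$
The three variable terms are nonnegative. At $(x^0,z^0)$ they are $O(T)$, $O(T^{2k-1})$ and $O(T^{2k})$. Hence every minimizer satisfies $\|L(x-x^0)\|=O(T^k)$.

*Step 4 (variance).* The vector $a=L^\top(T^kY)=X+O(1/T)$ is orthogonal to $\mathbf 1$. By Step 3, $\langle x-x^0,a\rangle=O(T^{2k+1/2})$. Meanwhile $\langle x^0,a\rangle\sim T^{2k+1}\int X^2$ and $\|a\|^2\sim T\int X^2$. Cauchy–Schwarz gives
$$\|x-\bar x\mathbf 1\|^2\ge(1-o(1))\,T^{4k+1}\int X^2.$$
In particular $b$ is nonconstant. Comparison with (18) finishes the proof. ∎

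**Proof of the lower bounds in Theorem 3.** For any periodic $\varrho$, the sequence $\xi_t=1-r-\varrho_t+r\varrho_{t-1}$ satisfies $1-\phi*\xi=\varrho$. Put $\gamma=(1-r)/(1+r^2)$. Then $\xi_t=0$ whenever $(\varrho_{t-1},\varrho_t)$ is $(-r\gamma,\gamma)$ or $(1,1)$.

For (b), take period $n=g+1$ with $\varrho_{-1}=-r\gamma$, $\varrho_0=\gamma$ and all other entries zero. Lemma 3(ii) applies, with $V=(1-r)^2/((g+1)(1+r^2))$.

For (a), let one period consist of $(1,1,1)$ followed by $j$ copies of $(-r\gamma,\gamma)$. At least $j+2$ of the $2j+3$ entries of $\xi$ vanish, so Lemma 3(i) applies. As $j\to\infty$, $V\to(1-r)^2/(2(1+r^2))$. Neither construction depends on $k$. ∎

**Proof of Theorem 1(c).** Let $\Phi(e^{\pm i\vartheta})=0$. Since $\Phi$ has finitely many zeros on the circle and $\Phi(1)\ne0$, it is nonzero at all $n$-th roots of unity for every large prime $n$. Choose $1\le j<n$ with $2\pi j/n=\vartheta+O(1/n)$, and put
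$$\kappa_t=\sqrt n\,\sin(2\pi jt/n),\qquad \xi_t=\frac{1+\kappa_t}{\Phi(1)}\,\mathbb 1[|\kappa_t|>1].$$
The sequence $\operatorname{sgn}\xi$ is odd and $\xi_0=0$, so Lemma 3(i) applies.

We have $\phi*\kappa=O(n^{-1/2})$. Also, $\Phi(1)\xi-1-\kappa$ is bounded by $2$ and is nonzero on a fraction $O(n^{-1/2})$ of each period. Thus $V=O(n^{-1/2})$, with a constant independent of $n$. Let $n\to\infty$. ∎

### E.2 Anchoring at the Start of the Horizon

**Proof of Theorem 1(b) and of necessity in Theorem 2.** In both cases the shocks cannot alter a certain local average of the first observations. A burst of demand there lifts the baseline for a long time.

*Step 1 (the anchor).* We define a calendar and a sequence $\kappa$ with $\sum_{t\ge1}\kappa_t=1$.

- *Case I:* $\Phi(\zeta_0)=0$ with $|\zeta_0|<1$. Take $F=[T]$ and $\kappa_t=\operatorname{Re}((1-\zeta_0)\zeta_0^{t-1})$. Then $(A^\top\kappa)_u=-\sum_{t>T}\phi_{t-u}\kappa_t=O(|\zeta_0|^T)$.
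- *Case II:* $\zeta_0^n=1$ and $\zeta_0$ is a zero of order greater than $m$. Take $F=\{t\in[T]:t\not\equiv1\bmod n\}$, and let $\kappa$ be the first unit vector. Then $A^\top\kappa$ vanishes on $F$.

*Step 2 (the demand series).* Write $\Phi=(1-\zeta)^m\Psi$. Fix a smooth $Y$ on $\mathbb R$, equal to $u^m/(m!\,\Psi(1))$ for $u\le\frac12$ and to $0$ for $u\ge1$. For small $\epsilon>0$ put
$$\ell=(\epsilon T)^{1/(m+1)},\qquad H=\ell^{2k+m},\qquad y_t=H\ell^mY(t/\ell)\quad(t\in\mathbb Z).$$
The constants $C$ in Steps 2 and 3 do not depend on $\epsilon$.

For each fixed $j>m$, the difference $\nabla^jy$ is $O(H\ell^{m-j})$ and is supported on $O(\ell)$ points. Let $x^0=\phi*y$, restricted to $[T]$. This is the convolution of $\nabla^my$ with the coefficients of $\Psi$. Hence
$$x^0_t=H\quad(t\le\ell/2),\qquad|x^0|\le CH,\qquad\|Lx^0\|^2\le CH^2\ell^{1-2k}.$$

Put $\tilde y=y$ in Case I and $\tilde y_t=y_t(1-\operatorname{Re}\zeta_0^{1-t})$ in Case II. Let $z^0=-\tilde y|_{[T]}$. It is supported in $F$, and $\|z^0\|_1\le CH\ell^{m+1}$. Define, on $[T]$,
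$$b=x^0+Az^0=\phi*(y-\tilde y)+\phi*(\tilde y\,\mathbb 1_{t\le0}).$$

The second term has $\ell_1$ norm at most $CH$, because $|\tilde y_t|\le CH(1+|t|)^m$ for $t\le0$ and $\phi$ decays exponentially. The first term is zero in Case I. In Case II it is the real part of $\zeta_0^{1-t}\sum_j\phi_j\zeta_0^jy_{t-j}$. Since $\Phi(\zeta_0\zeta)$ is divisible by $(1-\zeta)^{m+1}$, its $\ell_1$ norm is at most $C\|\nabla^{m+1}y\|_1\le CH$. Thus
$$\|b\|\le\|b\|_1\le CH. \tag{19}$$

*Step 3 (the minimizer).* Note that $H^2\ell^{1-2k}=H\ell^{m+1}$. Comparison with $(x^0,z^0)$ shows that every minimizer satisfies
$$\|e\|^2+\|Lx\|^2+\|z\|_1\le CH^2\ell^{1-2k}=CH\ell^{m+1}. \tag{20}$$
In particular $\|e\|=o(H)$. Since $x=x^0+A(z^0-z)-e$, Step 1 gives $\langle\kappa,x\rangle=(1+o(1))H$.

By (2), $e$ is orthogonal to $\mathbf 1$. So $T|\bar x|\le\|b\|_1+C\|z\|_1\le C\epsilon HT$. Fix $\epsilon$ so that $|\bar x|\le H/2$. As $\kappa$ is absolutely summable, $\|x-\bar x\mathbf 1\|_\infty\ge cH$ for all large $T$.

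*Step 4 (variance).* Apply Lemma 2 with $j=0$ and $\nu=k$ to $x-\bar x\mathbf 1$, on an interval of $\lfloor\gamma\ell\rfloor$ days containing a point of maximum modulus. With Cauchy–Schwarz and (20),
$$cH\le C(\gamma\ell)^{-1/2}\|x-\bar x\mathbf 1\|+C\gamma^{k-1/2}H.$$
For a small fixed $\gamma$ this yields $\|x-\bar x\mathbf 1\|^2\ge c'H^2\ell$. By (19), $\mathrm{VR}\ge c''\ell$, which is a positive multiple of $T^{1/(m+1)}$. ∎
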